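# The Speed of Percentile-Filtered Logistic Self-Training in Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) carries a classifier along a sequence of unlabeled domains, often by self-training on its most confident pseudo-labels. Existing GDA bounds do not determine what the confidence filter does to the classifier, or how much data it should reject. We answer both questions for binary ridge logistic regression in fixed dimension. We assume bounded, smoothly distributed inputs with mass at the decision boundary, a small rejected fraction $r$, a small ridge $\lambda$, and large fresh batches.

To leading order, one round is a preconditioned gradient step on the data density at the decision boundary. We compute its step size, which has order $\lambda^{2/3}+r^2/\log(2+r^3/\lambda)$. The filter therefore sets the *speed* of adaptation. Started near a slowly moving, nondegenerate density valley, self-training follows it, and the number $K$ of domains enters the error bound only through $\log K$. Along a fixed path of this kind, a constant rejection rate succeeds with $O(\log(1/\lambda))$ domains, while unfiltered training and capped harmonic schedules need $\Omega(\lambda^{-2/3})$. Class-wise percentiles add a stronger force, of order $r$, that fixes the predicted class proportions. In a one-dimensional example it yields adaptation where no global threshold and no choice of ridge helps, even with infinite data.

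## 1 INTRODUCTION

A classifier trained on one domain can fail on another. Gradual domain adaptation supplies unlabeled data from a chain of domains between the two, so that the classifier can be updated a little at a time (Kumar et al., 2020). The usual update is self-training: label the next batch with the current model, discard the least confident points, and refit.

Heidarizadeh et al. (2026) found that percentile filtering improves this procedure substantially. They bounded the target risk by a sum over rounds that includes the rejected mass and the error on accepted points, and proposed rejecting a fraction proportional to $1/k$ at round $k$. These two terms then sum to $O(\log K)$, provided that the accepted-set error of the learner's own iterates decays. Their sampling and ridge terms still grow linearly in $K$ at a fixed batch size. Moreover, when classes overlap, the accepted-set error cannot vanish as coverage tends to one.

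This leaves open why filtering helps, when it prevents errors from accumulating, and which schedules work. We address these questions by computing the update itself. We study their algorithm, a percentile filter followed by regularized empirical risk minimization, for affine classifiers and the logistic loss. We assume no parametric model, symmetry, margin or calibration.

**Contributions.** Our theorems concern two classes in fixed dimension, bounded and smoothly distributed inputs, small $r$ and $\lambda$, and sufficiently large batches.

- **A one-round law.** Each round moves the boundary down the gradient of the density on it, with an explicit step size that we call the *mobility* (Theorem 1). Rejection raises the mobility from order $\lambda^{2/3}$ to order $\lambda^{2/3}+r^2/\log(2+r^3/\lambda)$.
- **Tracking without accumulation, and a converse.** Near a slowly moving nondegenerate valley, the error relative to the valley classifier is at most of order drift over mobility, plus bias and sampling terms. The length of the path does not enter (Theorem 2). The drift term is necessary when it dominates (Theorem 3).
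- **Schedules.** For fixed small $\lambda$, a constant rejection rate needs exponentially fewer domains than no filter or a capped harmonic schedule (Corollary 1). For translations in one dimension, we find the critical drift with its exact constant (Corollary 2).
- **Class-wise filtering.** When $\lambda\le r^3$, per-class percentiles drive the predicted class share to a value fixed by the filter (Theorem 4). The standard rule drives it to one half, whatever the true proportions are.

## 2 RELATED WORK

**Gradual domain adaptation.** Kumar et al. (2020) proved a bound exponential in $K$ under margin assumptions, and observed that unregularized self-training need not move at all. They also showed that local minimization of an unlabeled population loss tracks isotropic Gaussian mixtures. The bounds of Wang et al. (2022), He et al. (2024) and Heidarizadeh et al. (2026) contain the total path length and a sampling term for every round. Saberi et al. (2024) avoid accumulation with a different, distributionally robust algorithm that is given a constrained family containing the domains.

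**Self-training and pseudo-label filtering.** Two works are closest to our dynamics. Oymak and Gulcu (2020) characterize thresholded self-training for the averaging estimator on a fixed Gaussian mixture, and show benefits of rejection and of regularization. Takahashi (2022) uses the non-rigorous replica method to analyze ridge-regularized self-training with thresholds on Gaussian mixtures. That work includes a small-ridge continuum limit for soft labels and identifies difficulties under class imbalance. Frei et al. (2022) treat unfiltered gradient updates on rotationally symmetric mixtures, and Wei et al. (2021) treat minimizers of a consistency objective. Class-wise percentiles were used by Zou et al. (2018).

**Low-density separation.** It is a classical idea that self-training favors low-density boundaries (Grandvalet and Bengio, 2004; Lee, 2013). Shu et al. (2018) designed an approximate natural-gradient method around it. Ben-David et al. (2009) and Pavlidis et al. (2016) study minimum-density hyperplanes directly. The logarithm in our step size has the same origin as the slow convergence of logistic regression to the maximum-margin direction (Soudry et al., 2018). Our proof uses the self-concordance property of the logistic loss (Bach, 2010).

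To our knowledge, what is new here is the quantitative law for general smooth distributions, its dependence on the filter, and the resulting upper and lower bounds for GDA.

## 3 SETUP AND NOTATION

The domains $\mu_0,\dots,\mu_K$ are distributions on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$. Write $\tilde x=(x,1)$. A parameter $a=(w,b)$ predicts $\operatorname{sgn}(a\cdot\tilde x)$, and $\mathcal E_k(a)$ is its misclassification probability under $\mu_k$.

We normalize classifiers to lie in $\mathcal A=\{(w,b):\|w\|=1\}$. The tangent space at $a$ is $T_a=\{(v_w,v_b):v_w\perp w\}$. It contains the offset direction $\mathbf e=(0,1)$. We write $\Pi$ for orthogonal projection onto $T_a$, $D$ for ambient derivatives, and $\nabla=\Pi D$.

**Definition 1** (Regularity). *Let $F(a)=\frac12\mathbb E_\mu|a\cdot\tilde x|$ and $M=D^2F$. Fix $L\ge1$ and $\sigma\in(0,1/2]$. A classifier $a\in\mathcal A$ is* regular *for $\mu$ if:*

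1. *$F$ is $C^5$ on the ambient ball of radius $\sigma$ around $a$, with derivatives up to order five bounded by $L$;*
2. *the operator $\Sigma(a)=\Pi M(a)\Pi$ on $T_a$ satisfies $\Sigma(a)\succeq\sigma I$.*

If $x$ has a $C^3$ density $f$ on $\mathbb R^d$, then for $a\in\mathcal A$,

$$M(a)=\int_{a\cdot\tilde x=0}\tilde x\tilde x^\top f(x)\,dS(x).$$

Every hyperplane that meets $\{f>0\}$ is then regular for some $L,\sigma$, uniformly over compact sets of such hyperplanes.

**Definition 2** (Boundary density and predicted share). *Let $Z(a)=\mathbf e^\top M(a)\mathbf e$ and $P(a)=\Pr_\mu(a\cdot\tilde x>0)$. A subscript $k$ refers to $\mu_k$.*

Thus $Z(a)$ is the density of the score $a\cdot\tilde x$ at zero (see Appendix A).

**Filtering rules.** Round $k$ receives $n$ fresh independent inputs from $\mu_k$ and a prescribed rejection rate $r=r_k$. Each input gets the score $t=a_{k-1}\cdot\tilde x$ and the pseudo-label $\tilde y=\operatorname{sgn}t$. With two classes, confidence and margin both rank points by $|t|$.

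1. **Global filter.** Discard the $\lfloor rn\rfloor$ points with smallest $|t|$.
2. **Class-wise filter with share $p\in(0,1)$.** Discard the least confident fraction $r/(2p)$ of the predicted positives and $r/(2(1-p))$ of the predicted negatives, rounding down.

The choice $p=1/2$ keeps the same fraction of each predicted class, as in the real-data experiments of Heidarizadeh et al. (2026).

**Training.** Let $\tilde S_k$ be the accepted set and $\ell(z)=\log(1+e^{-z})$. We minimize

$$\frac1{|\tilde S_k|}\sum_{(x,\tilde y)\in\tilde S_k}\ell\big(\tilde y(w\cdot x+b)\big)+\lambda\|w\|^2\tag{1}$$

and divide the minimizer by $\|w\|$ to obtain $a_k$. If this is undefined, we set $a_k=a_{k-1}$.

**Definition 3** (Mobility). *Let $g(z)=1/(1+e^z)$ and $I(\tau)=\int_\tau^\infty zg(z)\,dz$. For $\theta\ge0$ and $Z>0$, let $s>0$ be the unique solution of $Zs^3I(\theta/s)=\lambda$. The* mobility *is*

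$$\mathsf m(\theta,Z)=s^2\,\frac{I(\theta/s)}{g(\theta/s)}.\tag{2}$$

Here $\theta$ will be the half-width of the rejected band, and $1/s$ the approximate norm of the fitted weights.

**Scales and constants.** Fix $\delta\in(0,1)$ and put $\Lambda=1+\log(K/\delta)$. Define

$$m=\lambda^{2/3}+\frac{r^2}{\log(2+r^3/\lambda)},\qquad W=r+\lambda^{1/3},\qquad \nu=\sqrt{\frac{W\Lambda}{n}}.\tag{3}$$

We write $m_k,W_k,\nu_k$ when $r=r_k$, and $V_k=m_1+\dots+m_k$.

The positive constants $C,c,c_0$, and those in $O(\cdot)$ and $\asymp$, depend only on $d,L,\sigma,p$ and the fixed constants in the stated hypotheses. They never depend on $r,\lambda,n,K$ or $\delta$, and $c_0$ is sufficiently small. A round is **admissible** if $0\le r\le c_0$, $0<\lambda\le c_0$ and $\nu\le m$.

## 4 THE ONE-ROUND LAW

**Theorem 1** (One round of filtered self-training). *Suppose that round $k$ is admissible and that $a=a_{k-1}$ is regular for $\mu_k$. Evaluate $Z,P,\Sigma$ for $\mu_k$ at $a$. Given the past, the following holds with probability at least $1-\delta/K$.*

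*(i) For the global filter,*

$$a_k=a-\mathsf m\Big(\frac r{2Z},Z\Big)\,\Sigma^{-1}\nabla Z+O\big(mW\|\nabla Z\|+mW^2+\nu\big).\tag{4}$$

*(ii) For the class-wise filter, there is a scalar $m'\asymp m$ such that*

$$a_k=a-\Big(\frac{r\,(P-p)}{4p(1-p)Z}+O(r^2)\Big)\mathbf e-m'\,\Sigma^{-1}\nabla Z+O(mW+\nu).\tag{5}$$

**Lemma 1** (Size of the mobility). *Let $Z\asymp1$. The mobility is strictly increasing in $\theta$, and $\mathsf m(\theta,Z)\asymp m$ whenever $\theta\asymp r$. Moreover,*

$$\mathsf m\Big(\frac r{2Z},Z\Big)\sim\begin{cases}(2\pi^2/3)^{1/3}\,(\lambda/Z)^{2/3},& r^3/\lambda\to0,\\[4pt] \dfrac{r^2}{4Z^2\log(r^3/\lambda)},& r^3/\lambda\to\infty.\end{cases}\tag{6}$$

*If $n\ge C\Lambda/\lambda$, then $\nu\le m$ for every $r\le c_0$.*

The mechanism is as follows. The fit is governed by the accepted points within distance about $s$ of the two faces of the rejected band. The denser face pushes the boundary away. Without a filter, the two layers are adjacent, their densities nearly agree, and the displacement has order $s^2$. The filter moves the layers $2\theta$ apart. Their imbalance grows to order $\theta+s$, and the displacement becomes $s(\theta+s)$.

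In the bound of Heidarizadeh et al. (2026), rejection is a cost paid for cleaner labels. In (4), it leaves the leading-order direction unchanged and increases the step size.

**Remark 1** (Filtering and regularization). Unfiltered training with the larger ridge $m^{3/2}$ has mobility of order $m$. The global filter thus acts as a substitute for regularization, and its gains below are at fixed $\lambda$. The class-wise filter has a gain that retuning $\lambda$ cannot reproduce (Proposition 1).

## 5 FILTERING-BASED CONTROL OF ERROR ACCUMULATION

### 5.1 Global Filtering

By (4), the global filter pushes the classifier away from any hyperplane with $\nabla Z\ne0$ once $W$ and $\nu/m$ are small. This happens even if that hyperplane is Bayes optimal and the domain is fixed. The natural benchmark is therefore a local minimum of $Z$.

**Definition 4** (Moving valley). *Let $U_0,\dots,U_K$ be functions on $\mathcal A$, or on the unit sphere. They have a* valley *$z_k^*$ with drift $\Delta_k$ if there are constants $\gamma>0$ and $R\in(0,1]$ such that, on $B_k=\{z:\|z-z_k^*\|\le R\}$,*

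$$U_k(z)-U_k(z_k^*)\ge\gamma\|z-z_k^*\|^2,\qquad\|\nabla U_k(z)\|\ge\gamma\|z-z_k^*\|,$$

*and if $\|z_k^*-z_{k-1}^*\|\le\Delta_k$ and $\|\nabla U_k-\nabla U_{k-1}\|\le\Delta_k$ on $B_k\cap B_{k-1}$.*

With bounded third derivatives, the displayed conditions hold near any uniformly nondegenerate local minima.

**Assumption 1** (Density valley). *The functions $Z_k$ have a valley $a_k^*$ with drift $\Delta_k$, and every point of $B_k$ is regular for $\mu_k$.*

This assumption concerns only the input distributions. It allows overlapping classes.

**Theorem 2** (Tracking without accumulation). *Use the global filter with admissible rounds, under Assumption 1. Put*

$$\beta_k=\frac{\Delta_k}{m_k}+W_k^2+\frac{\nu_k}{m_k}.$$

*If $\|a_0-a_0^*\|\le c_0$ and every $\beta_k\le c_0$, then with probability at least $1-\delta$, for all $1\le k\le K$,*

$$\|a_k-a_k^*\|+|\mathcal E_k(a_k)-\mathcal E_k(a_k^*)|\le C\Big(e^{-cV_k}\|a_0-a_0^*\|+\max_{i\le k}\beta_i\Big).\tag{7}$$

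The three parts of $\beta_k$ are lag, smoothing bias and sampling error. They are maximized over rounds, where the additive GDA bounds sum their terms. The path may be arbitrarily long, since $K$ appears in them only through $\Lambda$.

**Theorem 3** (Speed limit). *Use the global filter with admissible rounds. With probability at least $1-\delta$, both statements below hold.*

*(i) Suppose that every classifier within a fixed distance $R$ of $a_0$ is regular for every $\mu_k$. Then $|\mathcal E_K(a_K)-\mathcal E_K(a_0)|\le CV_K$.*

*(ii) Suppose that Assumption 1 holds with $\Delta_k\le R/2$. If $\|a_k-a_k^*\|\le\varepsilon\le R/2$ for $i\le k\le j$, then*

$$\|a_j^*-a_i^*\|\le2\varepsilon+C\sum_{k=i+1}^jm_k\Big(\varepsilon+\Delta_k+W_k^2+\frac{\nu_k}{m_k}\Big).$$

For example, let $r$ be constant, let $\Delta_k=\Delta\asymp1/K$, and let $\|a_K^*-a_0^*\|\asymp1$. Part (ii) shows that uniform tracking accuracy $\varepsilon$ requires

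$$\varepsilon+W^2+\nu/m\ge c\min\{1,\Delta/m\}.$$

The lag term in (7) is therefore tight whenever it dominates the other two.

### 5.2 Choosing the Schedule

**Corollary 1** (Number of domains). *Use the global filter. Suppose that Assumption 1 holds with $\Delta_k\le\Gamma/K$ for a constant $\Gamma$, that $a_0=a_0^*$, and that the hypothesis of Theorem 3(i) holds. Each statement below holds with probability at least $1-\delta$.*

*(i) Let $\varepsilon$ be sufficiently small, $r_k=\sqrt\varepsilon$ and $\lambda\le\varepsilon^{3/2}$. If $K\ge C\varepsilon^{-2}\log(1/\lambda)$ and $n\ge C\varepsilon^{-7/2}\Lambda\log^2(1/\lambda)$, then*

$$\mathcal E_K(a_K)\le\mathcal E_K(a_K^*)+C\varepsilon.$$

*(ii) Let $r_k=\min\{c_0,\alpha/k\}$ for a constant $\alpha\ge0$. If $\lambda\le c_0$ and $n\ge C\Lambda/\lambda$, then*

$$\mathcal E_K(a_K)\ge\mathcal E_K(a_0)-C\Big(K\lambda^{2/3}+\frac1{\log(1/\lambda)}\Big).$$

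As $\lambda\to0$, both the unfiltered method ($\alpha=0$) and the harmonic schedule need $\Omega(\lambda^{-2/3})$ domains to improve on the source classifier by a constant. The harmonic schedule fails because $\sum_kr_k^2$ converges.

In one dimension the threshold has an exact constant. Let $f$ be a $C^3$ density supported in $[-1,1]$ and positive on $[\chi_-,\chi_+]$, with $f'(\chi_-)<0$. Suppose that $A=\max_{[\chi_-,\chi_+]}f'/f^3$ is positive and is attained at an interior point $\chi_A$. Let $\mu_k$ have input density $f(x+k\Delta)$ with $\Delta\ge0$. The algorithm commutes with translations, so the moving support causes no difficulty. Let $x_k$ be the decision threshold, and let $\chi_k=x_k+k\Delta$ be its position relative to the data.

**Corollary 2** (Critical drift). *Use the global filter at a constant rate $r>0$, starting from $\chi_0\in[\chi_-,\chi_A]$. Put*

$$\Delta_*=\frac{A\,r^2}{4\log(r^3/\lambda)}.$$

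*Fix $\varepsilon\in(0,1)$. If $r$, $\lambda/r^3$ and $\nu/m$ are small enough in terms of $f$, the interval and $\varepsilon$, then with probability at least $1-\delta$:*

*(i) if $\Delta\le(1-\varepsilon)\Delta_*$, then $\chi_k\in[\chi_-,\chi_A]$ for every $k\le K$;*

*(ii) if $\Delta\ge(1+\varepsilon)\Delta_*$ and $K>1+4(\chi_+-\chi_-)/(\varepsilon\Delta)$, then $\chi_{k-1}+\Delta>\chi_+$ for some $k\le K$.*

### 5.3 Class-Wise Filtering

The offset term in (5) has order $r$, which is much larger than $m$ when $\lambda\le r^3$. The two sides of the rejected band have different widths, and refitting moves the boundary to the middle of the band.

**Assumption 2** (Regular splits). *Each $\mu_k$ has an input density. For a constant $R'>0$, every $a\in\mathcal A$ with $|P_k(a)-p|\le R'$ is regular for $\mu_k$. Also, $\sup_a|P_k(a)-P_{k-1}(a)|\le\Delta'$.*

For a single $C^3$ density with connected positivity set, the regularity condition holds for every $R'<\min\{p,1-p\}$.

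Under Assumption 2, each unit vector $w$ has a unique offset $b_k(w)$ with $P_k(w,b_k(w))=p$. Put $\tilde Z_k(w)=Z_k(w,b_k(w))$.

**Theorem 4** (Class-wise percentiles). *Use the class-wise filter with a constant rate $r$, $\lambda\le r^3$ and admissible rounds, under Assumption 2. With probability at least $1-\delta$, the following hold for all $k\le K$.*

*(i) If $|P_0(a_0)-p|\le R'-C(r+\Delta'/r)$, then*

$$|P_k(a_k)-p|\le e^{-rk}|P_0(a_0)-p|+C(r+\Delta'/r).$$

*(ii) Suppose that the functions $\tilde Z_k$ have a valley $w_k^*$ on the sphere with drift at most $\Delta$. Put $a_k^*=(w_k^*,b_k(w_k^*))$ and $\beta=r+\Delta'/r+(\Delta+\nu)/m$. If $\|a_0-a_0^*\|\le c_0$ and $\beta\le c_0$, then*

$$\|a_k-a_k^*\|+|\mathcal E_k(a_k)-\mathcal E_k(a_k^*)|\le C\big(e^{-cmk}\|a_0-a_0^*\|+\beta\big).$$

Part (ii) needs a density minimum only among hyperplanes with the prescribed class share. For pure translations $\Delta=0$, so the tolerable drift has order $r$.

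**Remark 2** (Class imbalance). Take a fixed domain whose true positive fraction is $p_0$, and use the standard rule $p=1/2$. Since $\mathcal E(a)\ge|P(a)-p_0|$, the hypotheses of part (i) give

$$\mathcal E(a_k)\ge|p_0-1/2|-e^{-rk}-Cr.$$

Equal per-class percentiles can thus destroy an accurate classifier without any shift. Taking $p=p_0$ removes this bias in the class share.

The next result applies to all ridges and all global thresholds, small or large.

**Proposition 1** (Failure without a valley). *Let $d=1$, and let $\mu_k$ have input density $f(x+k\Delta)$, where $\Delta>0$ and $f$ is even and nonincreasing on $[0,\infty)$. Run population self-training from $\operatorname{sgn}(x)$, with arbitrary ridges $\lambda_k>0$ and acceptance regions $\{|t|>\theta_k\}$. Then the decision thresholds satisfy $0=x_0\le x_1\le\dots\le x_K$, although the data move to the left.*

## 6 EXAMPLES

These examples are analytical; we report no experiments. Take two equally likely classes with densities $f_0(x\mp\xi)$, where

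$$f_0(x)\propto(1/4-\|x\|^2)_+^4,\qquad0<\|\xi\|<1/2.$$

The classes overlap, and $a^*=(\xi/\|\xi\|,0)$ is Bayes optimal. If $h$ is the one-dimensional marginal of $f_0$, then for $p=1/2$,

$$Z(w,b)=\tfrac12\big[h(b+w\cdot\xi)+h(b-w\cdot\xi)\big],\qquad\tilde Z(w)=h(w\cdot\xi).$$

At $a^*$, the Hessian of $Z$ has eigenvalue $h''(\|\xi\|)$ in the offset direction. Its eigenvalue in every angular direction is $-\|\xi\|h'(\|\xi\|)>0$.

**Rotation with a valley.** Let $d\ge2$, and take $\|\xi\|$ close enough to $1/2$ that $h''(\|\xi\|)>0$. Rotate $\xi$ through $90^\circ$ in $K$ equal steps. The mixture density is positive at the origin, so the hypotheses of Corollary 1 hold. Let $\lambda\to0$ with $\log(1/\lambda)\ll K\ll\lambda^{-2/3}$ and large batches. A small constant rate $r$ attains the Bayes error up to $O(r^2)$. With no filter, or a capped harmonic schedule, the target error tends to $1/2$.

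**Heavily overlapping classes.** For small $\|\xi\|$ we have $h''(\|\xi\|)<0$, so $a^*$ is not a valley of $Z$. However, $\xi/\|\xi\|$ is a valley of $\tilde Z$ at every separation in $(0,1/2)$. Theorem 4 therefore still tracks the Bayes classifier under slow rotation or translation.

For $d=1$ and small $\xi>0$, the mixture is even and unimodal. Translate it leftward by a fixed small distance in $K$ steps. By Proposition 1, population self-training with a global filter does no better than the source classifier, whatever its ridge and thresholds. By Theorem 4(i), the class-wise filter with $r=K^{-1/2}$, $\lambda\le r^3$ and admissible batches has excess risk $O(K^{-1/2})$.

## 7 CONCLUSION

In the smooth, weakly regularized regime with small rejection rates, filtered logistic self-training descends the density at its decision boundary. A global percentile sets the speed of this descent, and errors do not accumulate near a valley that moves slowly relative to that speed. Class-wise percentiles also constrain the predicted class proportions.

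**Limitations and directions.** We treat binary affine classifiers, exact minimization and fresh batches. Our constants depend on the dimension and deteriorate as the boundary density vanishes. The theorems do not cover large rejection rates, including the first rounds of an uncapped harmonic schedule. We do not claim that the sampling terms are optimal. Multiclass and nonlinear models remain open.

# Supplementary Materials

## A Proof of the One-Round Law

Throughout, $\tau=\theta/s$ and $\omega=\theta+s$.

### A.1 Proof of Lemma 1

The map $s\mapsto s^3I(\theta/s)$ increases strictly from $0$ to $\infty$, so $s$ is well defined. For $z\ge\tau\ge0$,

$$e^{-(z-\tau)}\le g(z)/g(\tau)\le(1+e^{-\tau})e^{-(z-\tau)}.\tag{8}$$

Hence $J=I(\tau)/g(\tau)$ lies between $1+\tau$ and $(1+e^{-\tau})(1+\tau)$. Since $\mathsf m=s^2J$, we have $s\omega\le\mathsf m\le2s\omega$. Eliminating $s$ gives

$$\mathsf m=(\lambda/Z)^{2/3}\frac{I(\tau)^{1/3}}{g(\tau)},\qquad\frac{\tau^3}{I(\tau)}=\frac{Z\theta^3}{\lambda}.\tag{9}$$

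Differentiating,

$$\partial_\tau\log\mathsf m=1-g(\tau)-\frac{\tau}{3J}\in[1/6,1],\qquad\partial_\theta\tau=\frac3{s(3+\tau^2/J)}\asymp\frac1\omega.$$

Thus

$$0<\partial_\theta\log\mathsf m\le C/\omega.\tag{10}$$

Now let $\theta\asymp r$. If $\tau\le1$, then $s\asymp\lambda^{1/3}$, $r\le C\lambda^{1/3}$ and $\mathsf m\asymp\lambda^{2/3}$. If $\tau>1$, then $r^3/\lambda\asymp\tau^2e^\tau$ and $\mathsf m\asymp r^2/\tau$. In this second case $\tau\asymp\log(2+r^3/\lambda)$ and $\lambda^{2/3}\le Cr^2/\tau$. In both cases,

$$\omega\asymp W,\qquad\mathsf m\asymp s\omega\asymp m.\tag{11}$$

The first limit in (6) follows from (9) and $I(0)=\pi^2/12$. For the second, (9) gives $\tau\sim\log(r^3/\lambda)$, and then $\mathsf m=\theta^2J/\tau^2\sim\theta^2/\tau$.

Finally, $\lambda=Z\mathsf m\,s\,g(\tau)\le Cs^2\omega$. By (11), $W/m^2\le C/\lambda$, which proves the last claim. ∎

### A.2 Moments on parallel hyperplanes

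Let $a$ be regular, $t=a\cdot\tilde x$ and $M_z=M(a-z\mathbf e)$. For smooth $\varphi$ with compact support in $(-\sigma,\sigma)$, put $\Phi=\varphi*\frac12|\cdot|$. Then $\Phi''=\varphi$ and

$$\int\varphi(z)F(a-z\mathbf e)\,dz=\mathbb E\,\Phi(a\cdot\tilde x).$$

Differentiating twice in $a$ gives

$$\mathbb E[\tilde x\tilde x^\top\varphi(t)]=\int\varphi(z)M_z\,dz.\tag{12}$$

This is an equality of measures on $(-\sigma,\sigma)$, so it extends to bounded measurable $\varphi$ supported there.

Since $\mathbf e\cdot\tilde x=1$, the score has density $\mathbf e^\top M_z\mathbf e$ on this interval. In particular the hyperplane meets the unit ball, so $|b|\le1$ and $|t|\le2$. Also $P=\frac12+\partial_bF$, whence $\nabla P=\Sigma\mathbf e$.

Equality of mixed partial derivatives gives $\partial_b(M\mathbf e)=DZ$. Taylor's formula therefore yields

$$M_z+M_{-z}=2M_0+O(z^2),\qquad\Pi(M_z-M_{-z})\mathbf e=-2z\nabla Z+O(|z|^3).\tag{13}$$

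Classifiers $a$ and $a'$ can disagree only where $|t|\le\sqrt2\|a-a'\|$. So, for regular $a$,

$$|\mathcal E(a')-\mathcal E(a)|\le C\|a'-a\|.\tag{14}$$

### A.3 Fitting outside a symmetric band

**Lemma 2.** *Let $a$ be regular, let the round be admissible, and fix a deterministic $\theta\asymp r$ and a constant $C_1$. Put $t=a\cdot\tilde x$. With probability at least $1-\delta/(2K)$, the following holds for every labeled accepted set satisfying*

> $(*)$ *every sample point with $|t|>\theta+C_1\nu$ is accepted with label $\operatorname{sgn}t$, and every accepted point has $\tilde yt\ge\theta-C_1\nu$.*

*The normalized minimizer of (1) equals*

$$a-\mathsf m(\theta,Z)\Sigma^{-1}\nabla Z+O\big(mW\|\nabla Z\|+mW^2+\nu\big).$$

*Proof.* By admissibility and (11),

$$\nu/s\le CW,\qquad n\nu\ge c\Lambda/W,\qquad ns\ge c\Lambda/W^2.\tag{15}$$

We may therefore assume that $C_1\nu<s$ and that $\theta+2s$ is small compared with $\sigma/L$.

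**Step 1: Rescaling.** Write a candidate parameter uniquely as $(1/s+\eta/\omega)a+v$, with $u=(\eta,v)\in\mathbb R\times T_a$. Put

$$\psi=(t/\omega,\Pi\tilde x),\qquad N=sg(\tau).$$

The candidate's score is $t/s+u\cdot\psi$, and $\lambda/N=Z\mathsf m$. Let $\hat q$ be the accepted fraction and $q=\Pr(|t|>\theta)=1-O(\omega)$. Multiplying (1) by $\hat q/N$ gives

$$\hat G(u)=\frac1{nN}\sum_{\text{accepted}}\ell\big(\tilde y(t/s+u\cdot\psi)\big)+\hat q\,H(u),$$

where $H(u)=Z\mathsf m\,[(1/s+\eta/\omega)^2+\|v_w\|^2]$. Its population counterpart is

$$G(u)=\frac1N\mathbb E\Big[\mathbf 1\{|t|>\theta\}\,\ell\big(\operatorname{sgn}(t)(t/s+u\cdot\psi)\big)\Big]+qH(u).$$

Both functions are convex.

**Step 2: Strong convexity on $\|u\|\le1$.** Consider the strips $\mathcal S=\{\theta+s\le|t|\le\theta+2s\}$. All sample points in $\mathcal S$ are accepted with label $\operatorname{sgn}t$. On $\mathcal S$ we have $\|\psi\|^2\le6$, and the argument of $\ell$ is $\tau+O(1)$. Since $\ell''=g(1-g)$, it follows that $\ell''/N\ge c/s$ there.

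For $z\le\theta+2s$, both $M_z$ and $M_{-z}$ are at least $\sigma I/2$ on $T_a$. By (12) and the parallelogram identity,

$$\mathbb E[(u\cdot\psi)^2\mathbf 1_{\mathcal S}]\ge\frac\sigma2\int_{\theta+s}^{\theta+2s}\Big(\big\|v+\tfrac{\eta z}\omega\mathbf e\big\|^2+\big\|v-\tfrac{\eta z}\omega\mathbf e\big\|^2\Big)dz\ge\sigma s\|u\|^2.$$

We use the matrix Chernoff bound (Tropp, 2012). Suppose that independent positive semidefinite $j\times j$ matrices have norms at most $B$ and expected sum at least $xI$. Then their sum is at least $xI/2$, except with probability $je^{-x/(8B)}$.

Apply it to $\psi\psi^\top\mathbf 1_{\mathcal S}$. By (15), the failure probability is at most $\delta/(4K)$. Outside this event, both $G$ and $\hat G$ are $c$-strongly convex on the unit ball.

Consequently, if either function has a sufficiently small gradient at a point of norm at most $1/2$, it has a unique global minimizer. That minimizer lies within $C$ times the gradient norm of the point.

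**Step 3: An envelope.** Both $\log g$ and $\log\ell''$ are $1$-Lipschitz, and $\ell''\le g=-\ell'$. For $|t|\ge\theta$ we have $|t|/\omega\le1+(|t|-\theta)/s$. Let $\|u\|\le1/2$. By (8), the values of $g/N$ and $\ell''/N$ at the argument appearing in $G$ are at most

$$Q(|t|)=\frac Cs\,e^{-(|t|-\theta)/(2s)}.$$

They differ from their values at $u=0$ by at most $C\|u\|(1+|t|/\omega)Q(|t|)$. For each fixed $j$,

$$\int_\theta^\infty(1+z/\omega)^jQ(z)\,dz\le C_j.$$

The region $|t|\ge\sigma$, where (12) is unavailable, contributes at most a fixed power of $1/s$ times $e^{-\sigma/(4s)}$ to each expectation below. This is $O(s^3)$. The same bound covers extending the explicit integrals from $\sigma$ to infinity.

**Step 4: The population minimizer.** We have the exact identities

$$\frac1N\int_\theta^\infty z\,g(z/s)\,dz=\frac{\mathsf m}s\asymp\omega,\qquad\frac1N\int_\theta^\infty\ell''(z/s)\,dz=1.$$

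Combining them with (12), (13) and Step 3 gives, for $\|u\|\le1/2$,

$$\partial_\eta G(0)=-\frac{2Z\mathsf m}{s\omega}+O(\omega^2)+\frac{2qZ\mathsf m}{s\omega}=O(\omega),$$

$$\partial_vG(\eta,0)=\frac{2\mathsf m}s\big(1+O(|\eta|)\big)\nabla Z+O(\omega^3),$$

$$\partial_v^2G(u)=2\Sigma+O(\|u\|+\omega).$$

The gradient of $G$ at zero is thus $O(\omega)$. By Step 2, its minimizer $u^*=(\eta^*,v^*)$ has norm $O(\omega)$. Integrating the last display from $(\eta^*,0)$ to $u^*$ gives

$$0=\partial_vG(\eta^*,0)+(2\Sigma+O(\omega))v^*.$$

Therefore

$$sv^*=-\mathsf m\,\Sigma^{-1}\nabla Z+O\big(\mathsf m\omega\|\nabla Z\|+\mathsf m\omega^2\big).\tag{16}$$

**Step 5: Sampling error.** The gradients of $\hat G$ and $G$ at $u^*$ differ in three ways. The following Bernstein bounds hold together with probability at least $1-\delta/(4K)$.

First, replace the expectation in $G$ by its sample average. By Step 3, each gradient summand has norm at most $C/s$ and second moment at most $C/s$. The error is at most

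$$C\big(\sqrt{\Lambda/(ns)}+\Lambda/(ns)\big)\le C\nu/s.$$

Second, replace the ideal acceptance rule by the actual one. By $(*)$, this affects only points with $\big||t|-\theta\big|\le C_1\nu$. There are at most $Cn\nu$ of them, by (15). Each affected term has $\tilde yt/s\ge\tau-1$ and bounded $\psi$, so its gradient has norm at most $C/(ns)$. The total error is at most $C\nu/s$.

Third, the number of points in the ideal band deviates from its mean by at most $C\sqrt{nW\Lambda}=Cn\nu$. Hence $|\hat q-q|\le C\nu$. The gradient of $H$ at $u^*$ is $O(1)$, so the penalty contributes $O(\nu)$.

The gradient of $\hat G$ at $u^*$ is therefore $O(\nu/s)$. By Step 2, its minimizer $\hat u=(\hat\eta,\hat v)$ satisfies $\|\hat u-u^*\|\le C\nu/s=O(\omega)$.

**Step 6: Normalization.** The fitted parameter is a positive multiple of $a+h$, where

$$h=\frac{s\hat v}{1+\hat\eta s/\omega}=(1+O(\omega))\,sv^*+O(\nu).$$

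Here $h\in T_a$ and $\|h\|=O(m)$. Normalization changes $a+h$ by $O(m^2)=O(mW^2)$. Now apply (16). ∎

### A.4 Proof of Theorem 1

**Global filter.** Define $\theta$ by $\Pr(|t|\le\theta)=r$. By (13), $\theta=r/(2Z)+O(r^3)$.

The probability of $\{|t|\le\theta+C_1\nu\}$ exceeds $r$ by at least $\sigma C_1\nu$. If $\theta>C_1\nu$, the probability of $\{|t|\le\theta-C_1\nu\}$ falls short of $r$ by at least the same amount. Both sets have probability $O(W)$. With probability at least $1-\delta/(2K)$, their sample counts deviate from their means by at most $Cn\nu$. This constant does not depend on $C_1$ as long as $C_1\nu\le W$.

Since $n\nu\ge1$ absorbs rounding, $(*)$ holds for a large constant $C_1$. Apply Lemma 2. By (10), replacing $\theta$ by $r/(2Z)$ changes the mobility by a factor $1+O(W^2)$. This proves (4).

**Class-wise filter.** Define $\theta_\pm$ by

$$\Pr(0<t\le\theta_+)=\frac{rP}{2p},\qquad\Pr(-\theta_-\le t<0)=\frac{r(1-P)}{2(1-p)}.$$

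The score density is $Z+O(|t|)$. So the band $[-\theta_-,\theta_+]$ has half-width $\theta\asymp r$ and center

$$t_0=\frac{\theta_+-\theta_-}2=\frac{r(P-p)}{4p(1-p)Z}+O(r^2).$$

By Hoeffding's inequality for the predicted class sizes, the two rejection counts equal $n$ times the displayed probabilities, up to $O(r\sqrt{n\Lambda}+1)=O(n\nu)$. Apply the preceding counting argument on each side. With probability at least $1-\delta/(2K)$ in total, $(*)$ holds for the score $t-t_0$ of the classifier $a'=a-t_0\mathbf e$.

This classifier is regular with $\sigma/2$ in place of $\sigma$, so Lemma 2 applies at $a'$. Its mobility $m'$ satisfies $m'\asymp m$. The vector $\Sigma^{-1}\nabla Z$ changes by $O(r)$ between $a'$ and $a$. This proves (5). ∎

From now on we work on the event that Theorem 1 holds in every round that starts from a regular classifier. By a union bound, this event has probability at least $1-\delta$.

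## B Proofs for Sections 5.1 and 5.2

**Lemma 3** (Descent in a moving valley). *Let $U_k$ have a valley $z_k^*$ with drift $\Delta_k$, and let its first two derivatives be bounded on $B_k$. Write $h_k=z_k-z_{k-1}$ and $\mathbf g_k=\nabla U_k(z_{k-1})$. Suppose that, whenever $z_{k-1}\in B_k$,*

$$\|h_k\|\le Cm_k(\|\mathbf g_k\|+\zeta_k),\qquad\mathbf g_k\cdot h_k\le-m_k\|\mathbf g_k\|\big(c\|\mathbf g_k\|-C\zeta_k\big).\tag{17}$$

*If $\|z_0-z_0^*\|$ and all $m_k$, $\zeta_k$ and $\Delta_k/m_k$ are sufficiently small, then*

$$\|z_k-z_k^*\|^2\le Ce^{-cV_k}\|z_0-z_0^*\|^2+C\sum_{i\le k}m_ie^{-c(V_k-V_i)}\Big(\zeta_i^2+\frac{\Delta_i^2}{m_i^2}\Big).\tag{18}$$

*Moreover, $\sum_{i\le k}m_ie^{-c(V_k-V_i)}\le C$.*

*Proof.* The last claim follows by comparison with $\int_0^\infty e^{-cx}dx$, since $m_i\le1$.

Put $E_k=U_k-U_k(z_k^*)$. Near $z_k^*$,

$$E_k(z)\asymp\|z-z_k^*\|^2\asymp\|\nabla U_k(z)\|^2.$$

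Assume inductively that $z=z_{k-1}$ is within $R/8$ of $z_{k-1}^*$. Since $\Delta_k\le R/8$, the geodesic from $z_k^*$ to $z$ lies in $B_k\cap B_{k-1}$. Using $U_{k-1}(z_k^*)\ge U_{k-1}(z_{k-1}^*)$, we get

$$E_k(z)-E_{k-1}(z)\le(U_k-U_{k-1})(z)-(U_k-U_{k-1})(z_k^*)\le C\Delta_k\sqrt{E_k(z)}.$$

Hence $\sqrt{E_k(z)}\le\sqrt{E_{k-1}(z)}+C\Delta_k$.

The step $h_k$ is small, so it stays in $B_k$. Taylor's formula and (17) give

$$E_k(z_k)\le E_k(z)+\mathbf g_k\cdot h_k+C\|h_k\|^2\le(1-c_1m_k)E_k(z)+Cm_k\zeta_k^2$$

for a constant $c_1>0$. Apply $(x+y)^2\le(1+\kappa)x^2+(1+1/\kappa)y^2$ with $\kappa=c_1m_k/2$. This yields

$$E_k(z_k)\le(1-c_1m_k/2)E_{k-1}(z_{k-1})+Cm_k\big(\zeta_k^2+\Delta_k^2/m_k^2\big).$$

Iterating proves (18) at step $k$. Its right side is at most $(R/8)^2$ under the smallness hypotheses, which closes the induction. ∎

**Proof of Theorem 2.** The eigenvalues of $\Sigma^{-1}$ are bounded above and below. For small $W_k$, equation (4) therefore implies (17) with $U_k=Z_k$ and $\zeta_k=W_k^2+\nu_k/m_k$. Apply Lemma 3, and then (14) at $a_k^*$. ∎

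**Proof of Theorem 3.** (i) By (4), a round that starts from a regular classifier moves it by at most $Cm_k$. If $CV_K\le R$, induction shows that all iterates are regular and that $\|a_K-a_0\|\le CV_K$. Apply (14). If $CV_K>R$, the claim is trivial after enlarging the constant.

(ii) For $i<k\le j$, we have $\|a_{k-1}-a_k^*\|\le\varepsilon+\Delta_k\le R$. So $a_{k-1}$ is regular for $\mu_k$, and $\|\nabla Z_k(a_{k-1})\|\le C(\varepsilon+\Delta_k)$. Sum the step lengths given by (4) and use the triangle inequality. ∎

**Proof of Corollary 1.** (i) Here $W\le2\sqrt\varepsilon$ and $m\ge c\varepsilon/\log(1/\lambda)$. The hypotheses give $\Delta_k/m\le\varepsilon$ and $\nu/m\le\varepsilon$. Apply Theorem 2.

(ii) All rounds are admissible by Lemma 1. If $\alpha=0$, then $V_K=K\lambda^{2/3}$. Otherwise, split the sum defining $V_K$ at $k=\lambda^{-1/6}$. In the earlier rounds, $\log(2+r_k^3/\lambda)\ge c\log(1/\lambda)$ and $\sum r_k^2\le2\alpha^2$. In the later rounds, $\sum r_k^2\le C\lambda^{1/6}$. Hence

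$$V_K\le K\lambda^{2/3}+C/\log(1/\lambda).$$

Apply Theorem 3(i). ∎

**Proof of Corollary 2.** Work in the moving frame, and put $\chi'=\chi_{k-1}+\Delta$. In one dimension, $\Sigma=Z=f(\chi')$. Equations (4) and (6) give

$$\chi_k-\chi_{k-1}=\Delta-\frac{\Delta_*}A\Big(\frac{f'(\chi')}{f(\chi')^3}+o(1)\Big),$$

uniformly for $\chi'$ in a fixed neighborhood of $[\chi_-,\chi_+]$. Here $o(1)$ tends to zero with $r$, $\lambda/r^3$ and $\nu/m$.

In case (i), all increments are $O(\Delta_*)=o(1)$. They are negative in a fixed neighborhood of $\chi_A$ and positive in a fixed neighborhood of $\chi_-$. So the sequence cannot leave $[\chi_-,\chi_A]$.

In case (ii), as long as $\chi'\le\chi_+$, each increment is at least $\Delta-(1+\varepsilon/2)\Delta_*\ge\varepsilon\Delta/4$. This cannot continue for the stated number of rounds. ∎

## C Proofs for Section 5.3

**Proof of Theorem 4.** (i) Here $W\le2r$ and $\nu\le m\le Cr^2$. Suppose that $a_{k-1}$ is regular for $\mu_k$. Since $\partial_bP_k=Z_k$, equation (5) and Taylor's formula give

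$$P_k(a_k)-p=\Big(1-\frac r{4p(1-p)}\Big)\big(P_k(a_{k-1})-p\big)+O(r^2).$$

The first factor lies in $[0,1-r]$. With $y_k=|P_k(a_k)-p|$, we obtain $y_k\le(1-r)(y_{k-1}+\Delta')+Cr^2$, and hence

$$y_k\le e^{-rk}y_0+\Delta'/r+Cr.$$

The hypothesis on $y_0$ ensures that $y_k+\Delta'\le R'$. So $a_k$ is regular for the next domain, and the induction continues.

(ii) Since $y_0\le C\|a_0-a_0^*\|$, part (i) applies. Where $|P_k-p|\le R'$, we have $\partial_bP_k=Z_k\ge\sigma$. By the implicit function theorem, $b_k$ and $\tilde Z_k$ have bounded derivatives up to order three. In the same region,

$$|b-b_k(w)|\le|P_k(w,b)-p|/\sigma.\tag{19}$$

At $(w,b_k(w))$, write $\Sigma$ in angular and offset blocks $\Sigma_{ww}$, $\Sigma_{wb}$ and $\Sigma_{bb}=Z$. The identity $\nabla P=\Sigma\mathbf e$ gives $\nabla b_k=-\Sigma_{wb}/Z$. Eliminating the offset coordinate from $\Sigma v=\nabla Z$ yields

$$\tilde\Sigma\,v_w=\nabla_wZ-\frac{\Sigma_{wb}}Z\,\partial_bZ=\nabla\tilde Z_k(w),\qquad\tilde\Sigma=\Sigma_{ww}-\frac{\Sigma_{wb}\Sigma_{wb}^\top}Z.$$

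The Schur complement $\tilde\Sigma$ has eigenvalues between $\sigma$ and $C$.

The segment from $a_{k-1}$ to $(w_{k-1},b_k(w_{k-1}))$ consists of regular classifiers. By (19), $\Sigma^{-1}\nabla Z$ changes along it by $O(y_{k-1}+\Delta')$. The angular part of (5) is therefore

$$w_k=w_{k-1}-m'\tilde\Sigma^{-1}\nabla\tilde Z_k(w_{k-1})+O(m\zeta_k),$$

where $\zeta_k=e^{-r(k-1)}y_0+r+\Delta'/r+\nu/m$. This implies (17), so Lemma 3 applies on the sphere. Since $cm\le r$, the transient part of its sum satisfies

$$\sum_{i\le k}m\,e^{-cm(k-i)}e^{-2r(i-1)}y_0^2\le Ce^{-cmk}y_0^2.$$

It follows that $\|w_k-w_k^*\|\le C(e^{-cmk}\|a_0-a_0^*\|+\beta)$, after adjusting $c$. By (19), $\|a_k-a_k^*\|\le C(\|w_k-w_k^*\|+y_k)$. Part (i) and (14) complete the proof. ∎

**Proof of Proposition 1.** Suppose that the current classifier is $\operatorname{sgn}t$, where $t=x-x_{k-1}$ and $x_{k-1}\ge0$. If the accepted set does not contain both labels with positive probability, the update is undefined and the classifier is unchanged.

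Otherwise the population objective has a minimizer, which we write as the score $\kappa t+v$. Its signed margin is $\kappa|t|+v\operatorname{sgn}t$. The objective is strictly decreasing in $\kappa$ on $\kappa\le0$, with negative derivative at zero. Hence $\kappa>0$.

Put $\chi=x_{k-1}+k\Delta>0$. At this $\kappa$, the derivative of the objective in $v$ at $v=0$ is a positive multiple of

$$\int_{\theta_k}^\infty g(\kappa z)\big[f(\chi-z)-f(\chi+z)\big]\,dz.$$

This is nonnegative because $|\chi-z|\le\chi+z$. Strict convexity in $v$ gives $v\le0$. Therefore $x_k=x_{k-1}-v/\kappa\ge x_{k-1}$, and the claim follows by induction. ∎
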